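# Limits of Coset Coding at the Interference-Free Point of a Class of 3-User Classical-Quantum Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study 3-user classical-quantum broadcast channels in which two receivers have private classical-quantum links. The remaining receiver has a cost-constrained classical additive-noise link on which precoding loses rate, and it is disturbed by a function $W$ of the other two inputs. We ask when all three can be served at their interference-free capacities. If $W$ is a finite-field sum, the coset codes of Gouiaa and Padakandla succeed provided the disturbed receiver can afford an extra *shaping penalty*. We prove that every code must pay an explicit fraction of this penalty, determined by the quality of the private links and a contraction coefficient. Above an explicit quality threshold the fraction is one, so the coset code condition is necessary as well as sufficient.

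Below the threshold, we construct channels on which algebraic-geometry codes save arbitrarily many bits. For general $W$, they show that the threshold is exact, and that the fraction is exact when the coefficient is the reciprocal of an integer. For sums with pure-state links, the fraction is attained as the coefficient tends to zero.

## I. Introduction

We study the 3-user classical-quantum broadcast channel (3-CQBC) from the converse side. Gouiaa and Padakandla [1] derived inner bounds for it using partitioned coset codes (PCCs), building on the classical work [2]. In their examples, receivers (Rxs) 2 and 3 have private links, and Rx 1 is disturbed by a sum $W=V_2+V_3$ of their signals. The question is whether the three interference-free capacities $C_1,C_2,C_3$ are achievable together. We ask how much better than PCCs an arbitrary code can do.

Coset codes confine the sum of two codewords to a small set, which Rx 1 decodes. For uniform signals this set has rate $\max\{C_2,C_3\}$. PCCs are designed for non-uniform signals. They enlarge the linear code and keep its typical words, so the rate of the sum rises to
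$$\max_{k=2,3}\ \{C_k+H(W)-H(V_k)\}.$$
We call $H(W)-H(V_k)$ the *shaping penalty*. It equals $I(X_j;W)$, where $X_j$ is the input of the other private link.

Zhu and Gastpar [4] showed that random linear codes incur this penalty under integer addition. They also noted that some linear codes, useless for error correction, incur less. Sen, Lim and Kim [5] proved converses for random ensembles of shaped coset codes. The comparisons in [1], [2] and the recent [3] are against IID codes. These results do not say whether a different capacity-achieving code could avoid the penalty.

We address this for the channels of Sec. II. There $W$ is any bivariate function, Rx 1 has a classical additive-noise link satisfying a rate-loss condition, and the private links are classical-quantum. The quality of link $j$ is a number $s_j\in(0,1]$, which for an erasure link is the reception probability. The contraction coefficient of $X_j\mapsto W$ is $\eta_j$.

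- Every code achieving $(C_1,C_2,C_3)$ pays at least the fraction $\min\{1,\ s_j+s_k(1-\eta_j),\ s_j/\eta_j\}$ of $I(X_j;W)$ (Thm. 1).
- For sums, once this fraction is one, the coset code condition is necessary and sufficient (Thm. 2).
- For $s_2+s_3<1$ there are sums, with pure-state links and small $\eta_j$, for which a fraction close to $s_2+s_3$ suffices (Thm. 3). The resulting rate triple lies outside the region of [1, Thm. 1].
- For general $W$, the threshold $s_j+s_k(1-\eta_j)=1$ cannot be moved. The fraction itself is exact when $1/\eta_j$ is an integer (Thm. 4).

Several tools are borrowed. Good codes have nearly IID outputs [6], and Polyanskiy and Wu [7] showed how transport inequalities allow coded interference to be replaced by IID interference. Our rate-loss lemma is a stable form of an argument in [2]. The main step of the converse splits the coordinates between the two codes. It can be viewed as an entropic counterpart of dimension bounds for products of linear codes [9]. The constructions use the multiplicative structure of algebraic-geometry codes, familiar from secret sharing [10], and projective-valued codes in the spirit of Elkies [11].

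## II. Preliminaries and Problem Statement

Logarithms are binary, and $\{j,k\}=\{2,3\}$. On a finite abelian group, $\nu_e$ is the PMF of a symbol that is drawn uniformly with probability $e$ and is zero otherwise. A random subset of $[n]$ has *density* $s$ if it contains each index independently with probability $s$.

Codes and achievability are as in [1]. The messages $M_1,M_2,M_3$ are independent and uniform, the encoder may use all three jointly, and the average error must vanish. The achievable set is closed and convex.

Fix a finite abelian group $\mathcal G$, a subgroup $\mathcal X_1$, finite sets $\mathcal X_2,\mathcal X_3$ and a map $f:\mathcal X_2\times\mathcal X_3\to\mathcal G$. On input $(X_1,X_2,X_3)$, Rx $j$ receives a finite-dimensional state $\sigma^j_{X_j}$ in a system $Y_j$. Rx 1 receives
$$Y_1=X_1+W+N,\qquad W=f(X_2,X_3),$$
where the noise PMF $p_N$ has support $\mathcal X_1$. The average of a cost $\kappa(X_1)$ is limited to $\tau$.

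Let $C_j$ be the Holevo capacity of link $j$, and let $C_1=\max\{I(X_1;X_1+N):\mathbb E\kappa(X_1)\le\tau\}$. Fix maximizing PMFs $p_1,p_2,p_3$, and put $p_Z=p_1*p_N$ and $\underline C=(C_1,C_2,C_3)$. Single-letter quantities refer to independent inputs with these PMFs.

**Definition 1.** Link $j$ is *$s$-transparent* if $p_j$ has full support and some measurement turns the link into a classical channel $L$ with
$$D(QL\|p_jL)\ge s\,D(Q\|p_j)\quad\text{for every PMF }Q.$$

An erasure link with reception probability $s$ is $s$-transparent. So is a pure-state link whose Gram matrix is at least $sI$ and whose $p_j$ has full support. Indeed, an isometry maps its states to $\sqrt s\,|x\rangle\oplus|\phi_x\rangle$, and a measurement then produces the erasure link.

**Definition 2.** The channel is *admissible* if link $j$ is $s_j$-transparent with $s_j>0$ for $j=2,3$, and the following rate-loss condition holds.

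(A) There are no $d\neq0$ and $u,u'$ in $\mathcal X_1$ for which $p_Z(y)/p_Z(y-d)$ and $p_N(y-u)/p_N(y-u')$ are proportional as functions of $y\in\mathcal X_1$.

Condition (A) holds if $p_N=\nu_e$ and $p_Z=\nu_{e'}$ with $0<e<e'<1$. The ratio of maximum to minimum is then $(\nu_{e'}(0)/\nu_{e'}(d))^2$ for the first function, and either $1$ or $(\nu_e(0)/\nu_e(d))^2$ for the second. This covers symmetric noise with an active Hamming cost, as in [1]. Products of such pairs also satisfy (A), as one sees by varying a factor in which $d\ne0$.

Let $K_j$ be the channel $X_j\mapsto W$ obtained by drawing $X_k$ from $p_k$. Define
$$\eta_j=\sup_{Q\ne p_j}\frac{D(QK_j\|p_jK_j)}{D(Q\|p_j)},\qquad \lambda(s,t,\eta)=\min\Big\{1,\ s+t(1-\eta),\ \frac s\eta\Big\}.$$
Note that $\lambda=1$ exactly when $s+t(1-\eta)\ge1$.

We use three standard facts.

**Fact 1** (random coding over blocks [15]). Let $X_1^n,X_2^n,X_3^n$ be conditionally independent given a finite RV $F$, with average cost at most $\tau$. Then the rates $\frac1nI(X_l^n;Y_l^n|F)$, $l=1,2,3$, are achievable.

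If $X_1^n,X_2^n,U$ are independent and $U$ determines $X_3^n$, Rx 1 may instead decode $M_3$ first. This achieves
$$\tfrac1n\big(I(X_1^n;Y_1^n|U),\ I(X_2^n;Y_2^n),\ \min\{I(U;Y_3^n),I(U;Y_1^n)\}\big).$$

**Fact 2** (linear hashing [16], [17]). Let $(V^n,Y^n)$ be IID classical-quantum pairs with $V\in\mathbb F_q$. Let $G$ be a uniform $\ell\times n$ matrix with $\ell\log q\ge n(H(V|Y)+\delta)$, where $\delta>0$. Then $H(V^n|Y^n,G,GV^n)=o(n)$.

**Fact 3** ([7, Prop. 8, Lem. 10]). A PMF $P$ and a product PMF $Q$ on at most $n$ coordinates have a coupling with expected Hamming distance at most $\sqrt{nD(P\|Q)}$. Over fixed finite alphabets, two such vectors at expected distance $o(n)$ have entropies within $o(n)$.

## III. The Shaping Penalty in Broadcast Communication

The following variant of [1, Ex. 2] keeps the qubit links but adds the two bits as integers.

**Example 1.** Let $\mathcal G=\mathcal X_1=\mathbb F_3$ and $p_N=\nu_e$ with $0<e<1$. Let $\kappa$ be the Hamming cost, with $0<\tau<\frac23$. Let $\mathcal X_2=\mathcal X_3=\{0,1\}$ and $W=X_2+X_3$. Link $j$ outputs $|0\rangle$ or $\cos\theta_j|0\rangle+\sin\theta_j|1\rangle$.

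Here $p_j$ is uniform and $C_j=h_b\big(\frac{1+\cos\theta_j}2\big)$. The channel $K_j$ erases its input with probability $\frac12$, so $\eta_j=\frac12$ and the shaping penalty is half a bit.

Take $\theta_2=\theta_3=62^\circ$, so that $C_j\approx0.83$. Decoding both interfering codewords would require $I(W;Y_1)\ge 2C_j\approx1.67$, which exceeds $H(W)=1.5$. PCCs require about $1.33$. Perfect alignment would require only about $0.83$. We will see that the PCC value is the true one.

### A. Key Elements of the Converse

Since precoding loses rate, Rx 1 must decode $W^n$. We therefore need a lower bound on
$$H(W^n)=H(W^n|X_2^n)+I(X_2^n;W^n).$$
The penalty is the second term.

A code operating at capacity on an $s$-transparent link looks IID on a random set of density $s$. Choose disjoint sets $S$ and $T$. On $S$ we use the randomness of Rx 2's code, and on $T$ that of Rx 3's code. Every position in $S\cup T$ then contributes $I(X_2;W)$. When the two sets can cover the whole block, the full penalty is due.

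## IV. A Converse for Interference at a Single Rx

**Theorem 1.** If $\underline C$ is achievable on an admissible channel, then for $\{j,k\}=\{2,3\}$,
$$I(W;Y_1)\ \ge\ I(W;Y_k|X_j)+\lambda(s_j,s_k,\eta_j)\,I(X_j;W).\tag{1}$$
In particular, if $s_j+s_k(1-\eta_j)\ge1$, then
$$H(W|Y_1)\le H(W|X_j,Y_k).\tag{2}$$

Call the channel a *sum channel* if $\mathcal G=\mathbb F_q$ and $W=V_2+V_3$, where $V_j=g_j(X_j)$.

**Theorem 2.** On an admissible sum channel, $\underline C$ is achievable if
$$H(W|Y_1)\le\min\{H(V_2|Y_2),\,H(V_3|Y_3)\}.\tag{3}$$
Let $k$ attain the minimum. If $s_j+s_k(1-\eta_j)\ge1$, then (3) is also necessary.

**Proposition 1.** In Ex. 1, let $62^\circ\le\theta_2,\theta_3\le90^\circ$. Then $\underline C$ is achievable if and only if
$$\max\{C_2,C_3\}+\tfrac12\le I(W;Y_1).$$

To obtain Prop. 1, note that the Helstrom measurement turns link $j$ into a binary symmetric channel with crossover $\delta_j=(1-\sin\theta_j)/2$. The convexity in Mrs. Gerber's lemma [13] gives
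$$1-h_b(x*\delta_j)\ge(1-h_b(\delta_j))(1-h_b(x)).$$
We may therefore take $s_j=1-h_b(\delta_j)>\frac23$. Since $\eta_j=\frac12$, Thm. 2 applies.

**Remark 1.** For injective $g_j$, condition (3) is what [1, Thm. 1] gives with $U_1=X_1$. The new statement is its necessity for all codes. Moreover, $\eta_j<1$ unless $X_j$ and $W$ have a non-constant common function [14]. Apart from that case, sufficiently transparent links always meet the hypothesis.

We prove Thm. 1 for $(j,k)=(2,3)$ in Secs. IV-A to IV-C. Fix a sequence of codes achieving $\underline C$.

### A. Code Structure at Capacity

**Lemma 1** (cf. [8]). Let $p$ have full support, and let $K,L$ be classical channels with $D(QK\|pK)\le D(QL\|pL)$ for all $Q$. Then every PMF $P$ on $n$-tuples satisfies
$$D(PK^n\|(pK)^n)\le D(PL^n\|(pL)^n).$$

*Proof.* Replace $K$ by $L$ one coordinate at a time. At each step, use the chain rule to condition on the other $n-1$ outputs. Then apply the hypothesis to the conditional law of the remaining input. ∎

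For $S$ of density $s$, put $\Delta_s(X_j^n)=\mathbb E_S\,D(P_{X_{j,S}}\|p_j^S)$. This is the output divergence of an erasure channel, and it is nondecreasing in $s$.

**Lemma 2.** For $j=2,3$, we have $\Delta_{s_j}(X_j^n)=o(n)$ and $H(X_j^n|M_j)=o(n)$.

*Proof.* Drop the index $j$. Let $\bar\sigma=\sum_xp(x)\sigma_x$, and let $\bar\rho$ be the average state of $Y^n$. Optimality of $p$ gives $D(\sigma_x\|\bar\sigma)\le C$ for all $x$. Hence
$$nC\ge\sum_i\mathbb E\,D(\sigma_{X_i}\|\bar\sigma)=I(M;Y^n)+I(X^n;Y^n|M)+D(\bar\rho\|\bar\sigma^{\otimes n}).$$
By Fano's inequality, the last two terms are $o(n)$. Measure each letter as in Defn. 1, obtaining $O^n$. Data processing and Lemma 1, with $K$ an erasure channel, give the first claim.

Transparency forces the rows of $L$ to be distinct. Thus $\ell$ conditionally independent copies of $O_i$ leave at most $\delta_\ell$ bits of uncertainty about $X_i$, where $\delta_\ell\to0$ uniformly in the law of $X_i$. Therefore
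$$H(X^n|M)\le\ell\, I(X^n;O^n|M)+n\delta_\ell=\ell\cdot o(n)+n\delta_\ell .$$
Let $n\to\infty$ and then $\ell\to\infty$. ∎

Since the messages are independent, Lemma 2 implies
$$I(X_2^n;X_3^n)=o(n),\qquad I(M_1;W^n)=o(n).\tag{4}$$
With $u=\min\{s_2,s_3\}$, superadditivity of divergence gives
$$u\sum_iD(P_{X_{2i}X_{3i}}\|p_2\times p_3)\le\Delta_u(X_2^n)+\Delta_u(X_3^n)+I(X_2^n;X_3^n)=o(n).\tag{5}$$
So the time-averaged law of $(X_{2i},X_{3i})$ tends to $p_2\times p_3$. By concavity and continuity, a sum such as $\sum_iH(X_{2i}|W_i)$ is at most $n$ times its single-letter value, plus $o(n)$.

We can now bound the first part of $H(W^n)$. By Fano's inequality and (5),
$$H(Y_3^n)=I(X_3^n;Y_3^n)+\sum_iH(Y_{3i}|X_{3i})\ge nH(Y_3)-o(n).$$
Consequently,
$$\begin{aligned}H(W^n|X_2^n)&\ge I(W^n;Y_3^n|X_2^n)\\&\ge H(Y_3^n)-I(X_2^n;X_3^n)-\sum_iH(Y_{3i}|X_{2i},W_i)\\&\ge nI(W;Y_3|X_2)-o(n).\end{aligned}\tag{6}$$

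### B. Splitting the Coordinates

Write $\lambda=\lambda(s_2,s_3,\eta_2)$. We show that
$$I(X_2^n;W^n)\ge n\lambda I(X_2;W)-o(n).\tag{7}$$
Put $b=\min\{s_3,s_2/\eta_2\}$ and $a=\min\{1-b,\ s_2-\eta_2b\}$. Then
$$a+b=\lambda,\qquad b\le s_3,\qquad a+\eta_2b\le s_2 .$$
Independently of the code, place each index in $S$ with probability $a$, in $T$ with probability $b$, and otherwise in neither. For fixed $S$ and $T$,
$$\begin{aligned}I(X_2^n;W^n)&\ge I(X_{2,S};W_S)+I(X_2^n;W_T|X_{2,S})\\&\ge H(X_{2,S},W_T)-\sum_{i\in S}H(X_{2i}|W_i)-\sum_{i\in T}H(W_i|X_{2i}).\end{aligned}$$
By (5), the two sums have total mean at most $n[aH(X_2|W)+bH(W|X_2)]+o(n)$. So (7) follows from
$$\mathbb E_{S,T}\,H(X_{2,S},W_T)=n[aH(X_2)+bH(W)]+o(n).\tag{8}$$
We prove (8) by replacing the two codes with IID sequences, one after the other.

*Replacing Rx 3's code.* Since $b\le s_3$, Lemma 2 and (4) give
$$\mathbb E\,D(P_{X_{3,T}|X_2^n}\|p_3^T)\le\Delta_b(X_3^n)+I(X_2^n;X_3^n)=o(n).$$
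Apply Fact 3 for each $T$ and each value of $X_2^n$. This couples $X_{3,T}$, at mean distance $o(n)$, to an IID $p_3$ vector $\hat X_{3,T}$ independent of $X_2^n$. Put $\hat W_i=f(X_{2i},\hat X_{3i})$. Replacing $W_T$ by $\hat W_T$ changes the left side of (8) by $o(n)$.

*Replacing Rx 2's code.* Now $(S,T,X_{2,S},\hat W_T)$ is the output of a memoryless channel $K$ with input $X_2^n$. This channel reveals its input with probability $a$, applies $K_2$ with probability $b$, and otherwise erases. It reports which case occurred. Hence
$$D(QK\|p_2K)\le(a+\eta_2b)D(Q\|p_2)\le s_2D(Q\|p_2).$$
By Lemma 1, the output has divergence at most $\Delta_{s_2}(X_2^n)=o(n)$ from the output produced by an IID $p_2$ input. A second application of Fact 3 gives (8).

### C. Rx 1 Must Decode the Interference

The following lemma is proved in Appendix A.

**Lemma 3.** Assume (A). Consider a sequence of finite-valued RVs $(J,U,\tilde W,\tilde X)$, independent of $N$, with $\tilde W\in\mathcal G$ and $\tilde X\in\mathcal X_1$. Put $\tilde Y=\tilde X+\tilde W+N$. Suppose that $\mathbb E\kappa(\tilde X)\le\tau+o(1)$ and
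$$I(U;\tilde Y|J)-I(U;\tilde W|J)\ge C_1-o(1).$$
Then $H(\tilde W|J,\tilde W+\mathcal X_1)\to0$, and the law of $(\tilde W,\tilde X+N)$ is within $o(1)$ of $P_{\tilde W}\times p_Z$ in total variation.

Let $J_i=(Y_1^{i-1},W_{i+1}^n)$. Fano's inequality, (4) and the Csiszár–Körner identity [8] give
$$nC_1-o(n)\le I(M_1;Y_1^n)-I(M_1;W^n)=\sum_i\big[I(M_1;Y_{1i}|J_i)-I(M_1;W_i|J_i)\big].$$
Apply Lemma 3 with $U=M_1$ and $J=(i,J_i)$ for a uniform index $i$. The coset $W_i+\mathcal X_1$ is a function of $Y_{1i}$, so
$$H(W^n|Y_1^n)\le\sum_iH(W_i|J_i,Y_{1i})=o(n).$$
The second conclusion of the lemma and (5) give $H(Y_1^n)\le nH(Y_1)+o(n)$. Also,
$$H(Y_1^n|W^n)\ge I(M_1;Y_1^n|W^n)+nH(N)\ge n(C_1+H(N))-o(n),$$
and $C_1+H(N)=H(Y_1|W)$. Hence $H(W^n)\le nI(W;Y_1)+o(n)$.

Together with (6) and (7), this proves (1). For $\lambda=1$, the right side of (1) is $I(W;X_2,Y_3)$, which gives (2). ∎

### D. Proof of Theorem 2

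Necessity follows from (2), since $H(W|X_j,Y_k)=H(V_k|Y_k)$.

For sufficiency we use the syndrome form of the PCC scheme, which also covers non-injective $g_j$. Draw the three inputs independently and IID, and let $G$ be a uniform matrix. Let $F_j$ consist of the first $\ell_j=\lceil n(H(V_j|Y_j)+\delta)/\log q\rceil$ entries of $GV_j^n$.

Given $F=(G,F_2,F_3)$, the inputs are independent. Moreover, $F$ determines the first $\min\{\ell_2,\ell_3\}$ entries of $GW^n$. By (3) and Fact 2, both $H(V_j^n|Y_j^n,F)$ and $H(W^n|Y_1^n,F)$ are $o(n)$. Therefore
$$I(X_j^n;Y_j^n|F)\ge nH(V_j)-\ell_j\log q+nI(X_j;Y_j|V_j)-o(n)=n(C_j-\delta)-o(n),$$
$$I(X_1^n;Y_1^n|F)\ge I(X_1^n;Y_1^n|W^n,F)-H(W^n|Y_1^n,F)=nC_1-o(n).\tag{9}$$
Apply Fact 1 and let $\delta\to0$. ∎

## V. Algebraic-Geometry Codes Below the Threshold

We now show, in two steps, that the loss in Thm. 1 below the threshold is real. Both steps use the following ingredients.

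*The codes.* Let $r$ be the square of a large odd prime, and put $\zeta=2/\log r$. Let $\chi$ be a nontrivial additive character of $\mathbb F_r$. There are curves over $\mathbb F_r$ whose ratio of rational points to genus tends to $\sqrt r-1$ [18, Ch. 7]. So for arbitrarily large $n$, there is a curve with $n+1$ rational points and genus at most $\zeta n/2$.

Let $\mathcal C[\beta]$ consist of the evaluations, at $n$ of these points, of functions whose only pole is at the remaining point and has order at most $\lceil(\beta+2\zeta)n\rceil$. Goppa's bounds [18, Ch. 2] give the following for large $n$.

**Fact 4.** The linear codes $\mathcal C[\beta]$ increase with $\beta$. The distance of $\mathcal C[\beta]$ is at least $(1-\beta-3\zeta)n$, and its dual distance is at least $(\beta+\zeta)n$. Coordinatewise products of words from $\mathcal C[\beta]$ and $\mathcal C[\beta']$ lie in a linear code of distance at least $(1-\beta-\beta'-5\zeta)n$.

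We regard $\mathcal C[\beta]^m$ as a code of length $n$ over $\mathbb F_r^m$. The next lemma, in the spirit of [12], is proved in Appendix B.

**Lemma 4.** Let $\mathcal A$ be an abelian group of size at least $r$, and let $\mathcal C\subseteq\mathcal A^n$ be a subgroup of distance at least $(e+\zeta)n$. If $E^n$ is IID $\nu_e$, then the coset $E^n+\mathcal C$ determines $E^n$ with probability $1-o(1)$.

*The link to Rx 1.* Take $\mathcal X_1=\mathbb F_r^m\times\mathbb F_r$. Given $e',e''\in(0,1)$, set
$$p_1=p_N=\nu_{1-\sqrt{1-e'}}\times\nu_{1-\sqrt{1-e''}},\qquad\text{so that}\qquad p_Z=\nu_{e'}\times\nu_{e''}.$$
Let $\kappa(x)=D(p_N(\cdot-x)\|p_Z)$ and $\tau=\mathbb E_{p_1}\kappa$. Then $I(X_1;X_1+N)\le\mathbb E\kappa(X_1)$, with equality for $p_1$. Thus $p_1$ is optimal, and (A) holds.

### A. Step I: Sums with Pure-State Links

**Theorem 3.** Let $0<s_2\le s_3$, $s_2+s_3<1$ and $\epsilon>0$. There is an admissible sum channel with $\mathcal X_1=\mathcal G$, injective $g_j$ and $s_j$-transparent pure-state links such that:

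- $\eta_2,\eta_3\le\epsilon$ and $I(X_2;W)\ge1/\epsilon$;
- $\underline C$ is achievable, although
$$I(W;Y_1)\le C_3+(s_2+s_3+\epsilon)\,I(X_2;W).\tag{10}$$

By Thm. 1, the coefficient in (10) cannot be lowered below $\lambda(s_2,s_3,\epsilon)$, which tends to $s_2+s_3$ as $\epsilon\to0$. In contrast, no test channel in [1, Thm. 1] lowers it below one. Appendix D proves this in the following form.

**Proposition 2.** Consider an admissible channel with $\mathcal X_1=\mathcal G$. If $\underline C$ lies in the closure of the region of [1, Thm. 1], then $I(W;Y_1)\ge C_3+I(X_2;W)$.

*Proof of Thm. 3.*

*Channel.* Fix $m\ge\max\{5,3/\epsilon\}$, and identify $\mathbb F_r^m\times\mathbb F_r$ additively with the field of size $r^{m+1}$. Let $\mathcal X_j=\mathbb F_r^m$ and $g_j(x)=(x,\,x\cdot x)$. Link $j$ outputs $\sqrt{s_j}\,|x\rangle+\sqrt{1-s_j}\,|\!\perp\rangle$. By symmetry and concavity, the uniform input is optimal. Take
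$$e'=1-s_3-4\zeta,\qquad e''=1-s_2-s_3-6\zeta.$$
Appendix C shows that $\eta_j\le3/m$ and $I(X_2;W)\ge\log r-1$ for large $r$.

*Code structure.* Let $X_1^n$ be IID $p_1$, and let $X_j^n$ be uniform on $\mathcal C[s_j]^m$, all independent.

*Analysis of Rxs 2 and 3.* The states of two codewords $x,x'$ have inner product
$$(1-s_j)^{d_H(x,x')}=\mathbb E\,\chi\big(E^n\cdot(x-x')\big),$$
where $E^n$ is IID $\nu_{s_j}$ on $\mathbb F_r^m$. The characters of the code diagonalize this Gram matrix. So the nonzero eigenvalues of the average state are the probabilities of the cosets $E^n+(\mathcal C[s_j]^\perp)^m$.

The same computation for one uncoded letter gives $C_j=H(\nu_{s_j})\ge s_jm\log r$. Fact 4 and Lemma 4 now give $I(X_j^n;Y_j^n)=nC_j-o(n)$.

*Analysis of Rx 1.* With $u_i=X_{2i}+X_{3i}$, we have
$$W_i=(u_i,\ u_i\cdot u_i-2\,X_{2i}\cdot X_{3i}).$$
The word $u^n$ lies in $\mathcal C[s_3]^m$ and is seen through noise $\nu_{e'}$, so Lemma 4 recovers it. Rx 1 then sees $(X_{2i}\cdot X_{3i})_{i\le n}$ through noise $\nu_{e''}$. This word lies in a code of distance at least $(e''+\zeta)n$, so Lemma 4 recovers it too. Thus $H(W^n|Y_1^n)=o(n)$. The argument of (9) and Fact 1 show that $\underline C$ is achievable.

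Finally,
$$I(W;Y_1)\le\big[m(1-e')+1-e''\big]\log r\le C_3+(s_2+s_3)\log r+8m+12 .$$
For large $r$, this gives (10) and $I(X_2;W)\ge1/\epsilon$. ∎

### B. Step II: The Threshold Is Exact

**Theorem 4.** Let $s,t,\eta\in(0,1)$ satisfy $s+t(1-\eta)<1$. Consider the admissible channels on which $\underline C$ is achievable, links 2 and 3 are respectively $s$- and $t$-transparent, $\eta_2\le\eta$ and $I(X_2;W)>0$. Over this class:

1. The difference $H(W|Y_1)-H(W|X_2,Y_3)$ is unbounded above, so (2) fails.
2. If $1/\eta$ is an integer, then
$$\inf\ \frac{I(W;Y_1)-I(W;Y_3|X_2)}{I(X_2;W)}=\lambda(s,t,\eta).$$

*Proof.* Put $m=\lceil1/\eta\rceil$, and write $\eta=\pi_0+(1-\pi_0)/m$ with $0\le\pi_0<\eta$. In part 2, $\pi_0=0$. We may assume $s>\pi_0$. Otherwise, raising $s$ to $\eta$ preserves the hypothesis and only shrinks the class.

*Channel.* Let $\mathcal P\subset\mathbb F_r^m$ consist of zero and one nonzero vector from each line through the origin. Choose $\mathcal R\subset\mathbb F_r^m\setminus\mathcal P$ of size $\lfloor|\mathcal P|\pi_0/(1-\pi_0)\rfloor$. Put $\mathcal X_2=\mathbb F_r^m$ and $\mathcal X_3=\mathcal P\cup\mathcal R$. Then $\pi=|\mathcal R|/|\mathcal X_3|$ is at most $\pi_0$, and tends to $\pi_0$ as $r\to\infty$.

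The two links are erasure links with reception probabilities $s$ and $t$, so uniform inputs are optimal. Let $\mathcal G=\mathcal X_1\times\mathbb F_r^m$ and
$$f(x_2,x_3)=\begin{cases}(x_3,\ x_2\cdot x_3,\ 0),&x_3\in\mathcal P,\\(x_3,\ 0,\ x_2),&x_3\in\mathcal R.\end{cases}$$
Rx 1 sees the last component without noise. Set
$$\gamma=(t+\zeta)(1-\pi)\Big(1-\frac1m\Big),\qquad\beta=s+\gamma+7\zeta,\qquad e'=1-t-\zeta,\qquad e''=\frac{1-\beta}{1-\pi}.$$
As $r\to\infty$, we have $\beta\to s+t(1-\eta)$. Hence $e',e''\in(0,1)$ for large $r$.

*Single-letter quantities.* For any basis $y_1,\dots,y_m$ and any RV $X$ on $\mathbb F_r^m$,
$$\sum_lD(P_{y_l\cdot X}\|\mathrm{Unif})\le D(P_X\|\mathrm{Unif}).$$
Averaging over bases gives $\eta_2\le\pi+(1-\pi)/m\le\eta$. Also,
$$I(W;Y_3|X_2)=C_3=t\log|\mathcal X_3|,\qquad I(X_2;W)=(1-\pi+\pi m)\log r+o(\log r).$$
Additive noise $\nu_e$ is a degraded erasure. Bounding the three components separately therefore gives
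$$\begin{aligned}I(W;Y_1)&\le(1-e')\log|\mathcal X_3|+\big[(1-e'')(1-\pi)+\pi m\big]\log r+2\\&=C_3+I(X_2;W)-(1-\beta)\log r+o(\log r).\end{aligned}\tag{11}$$

*Code structure.* Independently, draw $X_1^n$ IID $p_1$, $X_2^n$ uniformly from $\mathcal C[s]^m$, and $v^n$ uniformly from $\mathcal C[\gamma]^m$. Give each position an independent type:

- with probability $\pi$, $X_{3i}$ is uniform on $\mathcal R$;
- with probability $\pi'$, $X_{3i}=0$;
- otherwise, $X_{3i}$ is the element of $\mathcal P$ with the same span as $v_i$.

Choose $\pi'\le1/|\mathcal P|$ so that a uniform $v_i$ makes $X_{3i}$ uniform. This is possible because $r^{-m}\le1/|\mathcal P|$. Let $U$ consist of $v^n$, the types and $X_3^n$.

*Analysis of Rxs 2 and 3.* The dual distance of $\mathcal C[s]$ gives $I(X_2^n;Y_2^n)=nC_2-o(n)$.

Let $T$ have density $t+\zeta$, and let $T'$ be its positions of the third type. With probability $1-o(1)$, we have $|T'|\le(1-\pi)(t+\zeta)n+o(n)$. Relative to the uniform law, $v_{T'}$ has density $\sum_y\chi(y\cdot v)$, where $y$ ranges over the words of $(\mathcal C[\gamma]^\perp)^m$ supported on $T'$.

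For uniform $v_i$ and $y_i\ne0$, the mean of $\chi(y_i\cdot v_i)$ given the span of $v_i$ is $1$ if $y_i\cdot v_i=0$, and $-1/(r-1)$ otherwise. Its expected absolute value is $2/r$.

Let $d\ge(\gamma+\zeta)n$ be the dual distance. By the Singleton bound, at most $r^{m(w-d+1)}$ nonzero words $y$ have a given support of size $w$. So the $L^1$ distance between the law of the spans on $T'$ and their law under IID uniform $v_i$ is at most
$$\sum_{w}\binom{|T'|}{w}r^{m(w-d+1)}\Big(\frac2r\Big)^w\le3^n\,r^{(m-1)|T'|-m(d-1)}\le3^n\,4^{-mn+o(n)}\to0 .$$
Thus $X_{3,T}$ is asymptotically uniform, and $I(U;Y_3^n)=nC_3-o(n)$.

*Analysis of Rx 1.* The first component of $Y_1^n$ equals $X_3^n$ on a random set of density $t+\zeta$. Describing that set takes at most $n$ bits. Hence, for large $n$,
$$I(U;Y_1^n)\ge n(t+\zeta)\log|\mathcal X_3|-n-o(n)\ge nC_3 .$$
So Rx 1 can decode $M_3$ first and learn $U$. It then forms an observation of $c_i=v_i\cdot X_{2i}$ as follows.

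- At positions of the first type, it computes $c_i$ exactly.
- At positions of the second type, it inserts a uniform symbol.
- At positions of the third type, it rescales the second component of $Y_{1i}$, obtaining $c_i$ plus noise $\nu_{e''}$. If $v_i=0$, it generates this noise itself.

The result is $c^n$ plus IID noise $\nu_e$, with $e\le1-\beta+\zeta$. By Fact 4, $c^n$ lies in a code of distance at least $(e+\zeta)n$, so Lemma 4 recovers it. Together with $U$ and the noiseless component, $c^n$ determines $W^n$. As in (9), $I(X_1^n;Y_1^n|U)\ge nC_1-o(n)$, and Fact 1 shows that $\underline C$ is achievable.

*Conclusion.* Letting $r\to\infty$ in (11) proves part 1. With Thm. 1, it also proves part 2 when $s\ge t/m$, since then $\lambda=s+t(1-\eta)$.

If $s<t/m$, then $\lambda=sm<1$. Use the same channel with $e''=1-sm-\zeta$, and use IID codes. For large $r$,
$$I(X_3;Y_1)\ge C_3,\qquad I(X_2;Y_1|X_3)\ge\Big(1-\frac1{|\mathcal P|}\Big)(C_2+1)\ge C_2 .$$
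So Rx 1 can decode $M_3$, $M_2$ and $M_1$ in turn. The first line of (11) gives $I(W;Y_1)\le C_3+sm\log r+O(1)$, as required. ∎

**Remark 2.** Our results concern the point $\underline C$, not the whole capacity region. When $1/\eta$ is not an integer, Thm. 4 locates the threshold but does not determine the best coefficient below it. We have not evaluated the larger regions of [1, Thms. 2–4] on the channels of this section.

## Appendix A: Proof of Lemma 3

The coset $\tilde W+\mathcal X_1$ is a function of $\tilde W$ and also of $\tilde Y$. Appending it to $J$ therefore leaves the hypothesis unchanged. After subtracting a coset representative, we may assume $\mathcal G=\mathcal X_1$. Dropping tildes, the chain rule gives
$$\begin{aligned}I(U;Y|J)-I(U;W|J)={}&\mathbb E\,D(p_N(\cdot-X)\|p_Z)-I(U;W|Y,J)\\&-I(X;Y|U,W,J)-\mathbb E\,D(P_{X+N|W,J}\|p_Z).\end{aligned}$$
First-order optimality of $p_1$ and compactness bound the first term by $C_1+o(1)$. So the three subtracted terms vanish. The last of them gives the second conclusion.

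Let $\Pi$ and $\Pi_0$ be the random conditional laws of $(W,X)$ given $(U,J)$ and given $J$, extended to $Y$ through the channel. Define
$$\Phi=\sum_{w,y}\big|\Pi(w,y)-\Pi(y)\Pi_0(w|y)\big|+I_\Pi(X;Y|W)+\sum_{w,y}\big|\Pi_0(w,y)-\Pi_0(w)p_Z(y-w)\big|.$$
By Pinsker's inequality, $\mathbb E\Phi\to0$. Both $\Pi(y)$ and $\Pi_0(y)$ are at least $\min p_N>0$. In particular, $\Phi$ is continuous on the compact set of pairs $(\Pi,\Pi_0)$.

Suppose that $\Phi=0$ and $\Pi_0(w)>0$. The first and third terms give
$$\Pi(w,y)=\frac{\Pi(y)}{\Pi_0(y)}\,\Pi_0(w)\,p_Z(y-w)>0 .$$
The second term gives $\Pi(w,y)=\Pi(w)p_N(y-u_w)$ for some $u_w$. If two values of $w$ had positive probability under $\Pi_0$, dividing their equations would contradict (A). So $\Phi=0$ implies $H_{\Pi_0}(W)=0$.

By compactness, for every $\delta>0$ there is a constant $c$ with $H_{\Pi_0}(W)\le\delta+c\,\Phi$. Taking expectations gives $H(W|J)\to0$. ∎

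## Appendix B: Proof of Lemma 4

Let $d$ be the distance of $\mathcal C$, and put $w=en+n^{2/3}$. Decode to any vector of weight at most $w$ in the coset. The set $\Omega$ of positions drawn uniformly has size at most $w$ with probability $1-o(1)$.

Fix such an $\Omega$. An error requires a set $\Omega'$ of size at most $w$, and a nonzero codeword supported on $\Omega\cup\Omega'$ that agrees with $E^n$ on $\Omega\setminus\Omega'$. By the Singleton bound, there are at most $|\mathcal A|^{|\Omega\cup\Omega'|-d+1}$ candidates for each $\Omega'$. Each agrees with probability $|\mathcal A|^{-|\Omega\setminus\Omega'|}$. The error probability is therefore at most
$$2^n|\mathcal A|^{w-d+1}\le2^n4^{-n+o(n)}\to0 .\qquad∎$$

## Appendix C: The Contraction Coefficient in Theorem 3

The RVs $u=X_2+X_3$ and $v=X_2-X_3$ are independent and uniform, and $W$ is equivalent to $(u,\,v\cdot v)$. For $c\ne0$, the Gauss sum $\mathbb E\chi(y\cdot v+c\,v\cdot v)$ has modulus $r^{-m/2}$. Fourier inversion in $c$ gives, for all $z$ and all $y\ne0$,
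$$\frac1{2r}\le\Pr(v\cdot v=z)\le\frac2r,\qquad\big|\mathbb E[\chi(y\cdot v)\mid v\cdot v=z]\big|\le\rho:=2r^{1-m/2}.$$
In particular, $I(X_2;W)=H(v\cdot v)\ge\log r-1$.

Let $\mathsf Kh=\mathbb E[h(X_2)|W]$. This operator maps the character $\chi(2y\cdot X_2)$ to $\chi(y\cdot u)\,\mathbb E[\chi(y\cdot v)|v\cdot v]$. These images are orthogonal, so $\|\mathsf Kh\|_2\le\rho\|h\|_2$ whenever $\mathbb Eh=0$.

Let $Q$ have density $1+h$ relative to $p_2$. Its output density $1+\mathsf Kh$ is at most $2r$, because $\Pr(W=w|X_2)\le r^{-m}$ and $\Pr(W=w)\ge r^{-m}/(2r)$. Put $\phi(x)=(1+x)\ln(1+x)-x$. In nats, the input and output divergences are $\mathbb E\phi(h)$ and $\mathbb E\phi(\mathsf Kh)$.

Put $\Lambda=r^{m/2}$, and split $h=h_0+h_1$ with $h_1=h\,\mathbb 1\{1+h>\Lambda\}$. We have $\phi(x)\le x^2$, and $\phi'\le\ln2r$ on the relevant range. Also $(\mathbb Eh_0)^2=(\mathbb Eh_1)^2\le\mathbb Eh_1$. Therefore
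$$\mathbb E\phi(\mathsf Kh)\le\mathbb E(\mathsf Kh_0)^2+\ln(2r)\,\mathbb Eh_1\le\rho^2\,\mathbb Eh_0^2+(1+\ln2r)\,\mathbb Eh_1 .$$
On the other hand,
$$\mathbb E\phi(h)\ge\frac{\mathbb Eh_0^2}{2\Lambda}+(\ln\Lambda-1)\,\mathbb Eh_1 .$$
Hence
$$\eta_2\le\max\Big\{2\Lambda\rho^2,\ \frac{1+\ln2r}{\ln\Lambda-1}\Big\},$$
which tends to $2/m$ as $r\to\infty$. By symmetry, $\eta_3=\eta_2$. ∎

## Appendix D: Proof of Proposition 2

Call the auxiliaries of [1, Thm. 1] $U,A_2,A_3$, and put $A=A_2+A_3$. Tildes mark the channel variables under a test channel. The bound on $R_2+R_3$ and the first two bounds on $R_1+R_2+R_3$ in [1, Cor. 1] imply
$$R_2+R_3\le I(A_2;\tilde Y_2)+I(A_3;\tilde Y_3)-I(A_2;A_3),\tag{12}$$
$$R_1+R_2+R_3\le C_2+C_3+I(U;\tilde Y_1|A)-I(U;A_2,A_3|A),\tag{13}$$
$$R_1+R_2+R_3\le C_2+I(U,A;\tilde Y_1)-I(A_2;A).\tag{14}$$

Take test channels whose rates tend to $\underline C$. By (12), $I(A_j;\tilde Y_j)\to C_j$ and $I(A_2;A_3)\to0$. The proof of Lemma 2, with $n=1$ and $A_j$ in place of $M_j$, gives $H(\tilde X_j|A_j)\to0$ and $P_{\tilde X_j}\to p_j$. Hence the law of $(\tilde X_2,\tilde X_3)$ tends to $p_2\times p_3$, and $H(\tilde W|A_2,A_3)\to0$.

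By (13), Lemma 3 now applies with $J=A$. It gives $H(\tilde W|A)\to0$ and $H(\tilde Y_1)\to H(Y_1)$. Thus
$$I(A_2;A)\ge I(X_2;W)-o(1),\qquad I(U,A;\tilde Y_1)\le H(\tilde Y_1)-H(N)= C_1+I(W;Y_1)+o(1).$$
Substituting in (14) proves the claim. ∎

## References

[1] F. Gouiaa and A. Padakandla, "Achievable rate regions for 3-user classical-quantum broadcast channels," arXiv:2203.00110.

[2] A. Padakandla and S. S. Pradhan, "Achievable rate region for three user discrete broadcast channel based on coset codes," *IEEE Trans. Inf. Theory*, 2018.

[3] I. Bernard and A. Padakandla, "Rate loss in quantum channels with classical state and applications for quantum broadcast channels," arXiv:2606.07409.

[4] J. Zhu and M. Gastpar, "Typical sumsets of linear codes," arXiv:1511.08435.

[5] P. Sen, S. H. Lim and Y.-H. Kim, "On the optimal achievable rates for linear computation with random homologous codes," *IEEE Trans. Inf. Theory*, 2020.

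[6] S. Shamai and S. Verdú, "The empirical distribution of good codes," *IEEE Trans. Inf. Theory*, 1997.

[7] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," arXiv:1504.04419.

[8] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge Univ. Press, 2011.

[9] D. Mirandola and G. Zémor, "Critical pairs for the product Singleton bound," *IEEE Trans. Inf. Theory*, 2015.

[10] H. Chen and R. Cramer, "Algebraic geometric secret sharing schemes and secure multi-party computations over small fields," *CRYPTO*, 2006.

[11] N. D. Elkies, "Excellent nonlinear codes from modular curves," *STOC*, 2001.

[12] A. Rudra and S. Uurtamo, "Two theorems on list decoding," *RANDOM*, 2010.

[13] A. D. Wyner and J. Ziv, "A theorem on the entropy of certain binary sequences and applications: Part I," *IEEE Trans. Inf. Theory*, 1973.

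[14] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Ann. Probab.*, 1976.

[15] M. M. Wilde, *Quantum Information Theory*, 2nd ed., Cambridge Univ. Press, 2017.

[16] I. Devetak and A. Winter, "Classical data compression with quantum side information," *Phys. Rev. A*, 2003.

[17] J. M. Renes and R. Renner, "One-shot classical data compression with quantum side information and the distillation of common randomness or secret keys," *IEEE Trans. Inf. Theory*, 2012.

[18] H. Stichtenoth, *Algebraic Function Fields and Codes*, 2nd ed., Springer, 2009.
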